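# A Short Proof of the Limit Law of the Euler Scheme with Doss Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Detemple, Garcia and Rindisbacher (2003) found that, once a diffusion is transformed to constant volatility, its terminal Euler error multiplied by the number of steps has a limit law, which is in general non-centered. We give a short, self-contained proof for a twice continuously differentiable drift on an open set that the process does not leave. After localization, the error is exactly a random matrix times one Itô integral, and an exponential martingale gives the limit of this integral. No functional limit theorem, Wong-Zakai correction or prior rate of convergence is used. The formula printed in the original paper needs corrections, which we make and justify by examples. Under integrability conditions, the second-order bias and the limit law of the associated Monte Carlo estimator follow.

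**Keywords:** *Euler scheme, Doss transformation, asymptotic error distribution, Monte Carlo estimators.*

## 1 Introduction

Prices, hedges and portfolio weights in continuous-time finance often take the form $\mathbf E[g(X_T)]$, where $X$ solves a stochastic differential equation (SDE)

$$dX_v=A(X_v)dv+B(X_v)dW_v. \tag{1}$$

When the law of $X_T$ is not available, such an expectation is estimated by averaging over simulated Euler paths with $N$ steps. A confidence interval must then allow for the discretization error, as Duffie and Glynn (1995) stressed.

Kurtz and Protter (1991) and Jacod and Protter (1998) identified the limit law of this error on the scale $1/\sqrt N$. Detemple, Garcia and Rindisbacher (2003), hereafter DGR, studied what happens when the change of variables of Doss (1977) first makes the volatility constant. Their central result, Theorem 2 of the working paper, says that the error is then of order $1/N$ and gives its limit law. This law involves a new Brownian motion, independent of $W$. Limits of the same kind appear in Yan (2005), Hong, Liang and Sheng (2026) and Dai, Jin and Xu (2026). Hirokane (2026) treats semimartingale noise and convergence of the whole error process.

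We give a simpler proof of DGR's theorem, in two steps. First, we linearize the error recursion with divided differences of the drift. These are known at the start of each time step, so the recursion is solved exactly by an Itô integral with a sawtooth weight, and no Taylor remainder is left to estimate. Second, we obtain the limit of that integral from the fact that a bounded stochastic exponential has mean one. The constants $1/2$ and $1/\sqrt{12}$ in the limit are the mean and the standard deviation of the sawtooth.

Section 2 states the theorem and explains the corrections to DGR's formula. Section 3 draws the consequences for Monte Carlo estimators. Section 4 compares the argument with earlier ones and credits its ingredients, and section 5 concludes. The proofs are in appendix A.

## 2 Limit law of the transformed scheme

### 2.1 The Euler error under constant volatility

Suppose that $G$ is a smooth change of variables with $\partial G=B\circ G$. Then $Y=G^{-1}(X)$ solves an SDE of the form

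$$dY_v=a(Y_v)dv+\sigma\,dW_v. \tag{2}$$

Like DGR, who write $\hat X,\hat A,\hat B$ for $Y,a,\sigma$, we study (2) in its own right. Here $Y_0$ is deterministic, $W$ is an $m$-dimensional Brownian motion with its completed natural filtration $(\mathcal F_v)$, and $\sigma$ is any constant $d\times m$ matrix.

**Assumption A:** *The drift $a$ is twice continuously differentiable on an open set $D\subset\mathbb R^d$, and almost surely the solution of (2) exists and stays in $D$ on $[0,T]$.*

This covers the setting of DGR, whose diffusion does not explode and whose formula involves two derivatives of $a$. No growth or rank condition is imposed. Functions on $D$ are extended by zero outside $D$.

With $h=T/N$, the Euler scheme is

$$Y^N_{(n+1)h}=Y^N_{nh}+a(Y^N_{nh})h+\sigma(W_{(n+1)h}-W_{nh}),\qquad Y_0^N=Y_0.$$

Let $\partial a$ be the Jacobian of $a$, and let $\Omega$ be the invertible matrix process solving

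$$d\Omega_v=\partial a(Y_v)\Omega_v\,dv,\qquad \Omega_0=I.$$

**Theorem 1:** *Under Assumption A, $N(Y^N_T-Y_T)\Rightarrow U_T$, where*

$$U_T=-T\,\Omega_T\int_0^T\Omega_v^{-1}\left(\frac12\,d\big(a(Y_v)\big)+\frac1{\sqrt{12}}\,\partial a(Y_v)\sigma\,dZ_v\right) \tag{3}$$

*and $Z$ is an $m$-dimensional Brownian motion independent of $W$. The convergence holds jointly with any $\mathcal F_T$-measurable random vector $\xi$.*

Expanding $d(a(Y_v))$ by Itô's formula puts (3) in the form used by DGR:

$$U_T=-T\,\Omega_T\int_0^T\Omega_v^{-1}\left[\partial a(Y_v)\Big(\frac12dY_v+\frac{\sigma\,dZ_v}{\sqrt{12}}\Big)+\frac14\sum_{k,l}\partial_{k,l}a(Y_v)(\sigma\sigma')_{k,l}\,dv\right]. \tag{4}$$

DGR also take $Z$ independent of the Brownian motions in the limit of the untransformed scheme. Those do not enter $U_T$, so this has no effect on its law.

The joint convergence carries the result back to the original variables.

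**Corollary 1:** *Under Assumption A, for every continuously differentiable map $G$ on $D$,*

$$N\big(G(Y_T^N)-G(Y_T)\big)\Rightarrow\partial G(Y_T)U_T.$$

*For the Doss map the limit is $B(X_T)U_T$.*

### 2.2 Two examples and the printed formula

The formula printed in DGR's Theorem 2 differs from (4) in three ways:

1. It omits the factor $T$.
2. It multiplies the second-derivative term by $\partial a(Y_v)$.
3. It gives that term the coefficient $1/2$ instead of $1/4$.

The words "rate $1/\sqrt N$" in that statement are also a misprint for $1/N$. The following examples show that the three corrections are necessary. In both, the normalized errors are bounded in $L^2$ by Theorem 2 below, so the mean of the weak limit is the limit of the means.

Take first $d=1$ and $a(y)=\kappa(\bar Y-y)$. Then

$$N\,\mathbf E[Y_T^N-Y_T]=N(Y_0-\bar Y)\big((1-\kappa h)^N-e^{-\kappa T}\big)\to\tfrac12\kappa^2T^2(\bar Y-Y_0)e^{-\kappa T}.$$

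This is the mean of (4), so the factor $T$ is needed. The limit is non-centered when $\kappa\ne0$ and $Y_0\neq\bar Y$.

Next take $d=m=2$, $\sigma=I$, $Y_0=0$, $T=1$ and $a(y)=(0,\cos y_1)'$. Since $\mathbf E[\cos W^1_v]=e^{-v/2}$, the second coordinate of the normalized error has mean

$$N\Big(h\sum_{n=0}^{N-1}e^{-nh/2}-\int_0^1e^{-v/2}dv\Big)\to c\equiv\tfrac12\big(1-e^{-1/2}\big).$$

Formula (4) gives the mean $c$. The printed formula gives $0$, because $\partial a\,\partial_{1,1}a=0$. Deleting the extra factor $\partial a$ but keeping the coefficient $1/2$ gives $2c$.

The corrected limit is not new. Up to the sign convention for the error, it agrees with Hirokane (2026, Corollary 3.4) and with equation (2.7) of Chen, Chen and Hong (2026).

## 3 Limit law of estimators of expectations

We now recover DGR's Theorem 5 and the part of their Theorem 3 that concerns the transformed scheme, with the same corrections. Let $\hat g\in\mathcal C^1(D)$ be real valued; in applications $\hat g=g\circ G$. Set $\Delta^N=N\big(\hat g(Y_T^N)-\hat g(Y_T)\big)$. DGR's uniform integrability condition is

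$$\lim_{r\to\infty}\limsup_N\mathbf E\big[|\Delta^N|\mathbf 1_{\{|\Delta^N|>r\}}\big]=0. \tag{5}$$

Given $W$, the variable $U_T$ is Gaussian with mean $\frac12V_T$, where

$$V_T=-T\,\Omega_T\int_0^T\Omega_v^{-1}d\big(a(Y_v)\big)=-T\Big(a(Y_T)-\Omega_Ta(Y_0)+\Omega_T\int_0^T\Omega_v^{-1}[(\partial a)a](Y_v)\,dv\Big).$$

The second expression comes from integration by parts. It contains no stochastic integral and no second derivative.

**Theorem 2:** *Suppose that Assumption A holds.*

*(i) Under (5), $\mathbf E[\Delta^N]\to\frac12K_T$, where $K_T=\mathbf E[\partial\hat g(Y_T)V_T]$.*

*(ii) Suppose that (5) holds, $\mathbf E[\hat g(Y_T)^2]<\infty$, $N_M\to\infty$ and $\sqrt M/N_M\to\epsilon<\infty$. For independent replications $Y_T^{i,N_M}$ of the scheme,*

$$\sqrt M\Big(\frac1M\sum_{i=1}^M\hat g(Y_T^{i,N_M})-\mathbf E[\hat g(Y_T)]\Big)\Rightarrow\mathcal N\Big(\frac\epsilon2K_T,\ \mathbf{var}[\hat g(Y_T)]\Big).$$

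*(iii) If $D=\mathbb R^d$ and the first two derivatives of $a$ are bounded, then $N(Y_T^N-Y_T)$ is bounded in $L^2$. If $\partial\hat g$ is also bounded, then (5) holds.*

## 4 A comparison with earlier proofs

DGR expand the error into integrals against rescaled discretization errors of time and of $W$. They find the joint limit of these integrators by Donsker's theorem, and pass to the limit using the theory of "good" sequences of semimartingales. One integrator is not good, which calls for a Wong-Zakai correction and for a proof that the scheme itself is good. Their Lemmas 1 to 6 develop these steps. None of them is needed here.

Among later arguments, Dai, Jin and Xu (2026) first establish a strong rate of convergence and then expand the normalized error. Chen, Chen and Hong (2026), whose aim is a law of the iterated logarithm, isolate a sawtooth Skorohod integral and bound the remainders by Malliavin calculus.

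The shortest route we know, and the closest to ours, is described by Hirokane (2026). It applies a functional stable limit theorem for integrated discretization errors (Jacod and Protter (2012), Theorem 6.1.2) to the semimartingale $a(Y)$. It then transfers the limit through a linear integral equation. That route gives convergence of the whole error process, which we do not claim, but its probabilistic content lies in the quoted theorem. In our proof the closed formula of Lemma 1 replaces the transfer, and the few lines of Lemma 2 replace the quoted theorem.

Several ingredients are borrowed. Exact linearization by the mean value theorem is already in DGR. Writing a Riemann-sum error as an integral of a sawtooth is a standard device; see Jacod, Jakubowski and Mémin (2003), and Kloeden and Rosa (2023) for Euler schemes. The statement of Lemma 2 is a special case of a theorem of Rootzén (1980), whose multidimensional form is proved by Lindberg and Rootzén (2013) using tightness, Girsanov's theorem and a time change. Our proof of it adapts the classical exponential-martingale proof of the martingale central limit theorem. The contribution here is the remainder-free formula (7) and the short, complete argument that it allows.

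## 5 Conclusion

Under Assumption A, the limit law of the transformed Euler scheme follows from an exact formula for the error and one martingale identity. Beyond Itô's formula and the Itô isometry, the proof uses only Gronwall's inequality and basic facts about characteristic functions and weak convergence. DGR's other results, including those on the untransformed and Milshtein schemes, are not treated here.

## 6 Appendix A: proofs

Two lemmas precede the proofs of the theorems. Matrices carry the operator norm. Define the sawtooth functions

$$\rho^N_v=n+1-\frac vh\quad\text{for }v\in(nh,(n+1)h],\qquad \psi^N=\rho^N-\frac12.$$

On each cell, $\psi^N$ has mean $0$ and mean square $1/12$. Hence, for every $\varphi\in L^1[0,T]$,

$$\int_0^T\varphi_v\psi^N_v\,dv\to0,\qquad\int_0^T\varphi_v(\psi_v^N)^2dv\to\frac1{12}\int_0^T\varphi_v\,dv. \tag{6}$$

Indeed, (6) is clear for indicators of intervals, and it extends by density because $|\psi^N|\le1/2$.

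**Lemma 1:** *Let $a\in\mathcal C^2(\mathbb R^d)$ with $|\partial a|\le L$, and let $N\ge2LT$. There is a predictable matrix process $\Omega^N$, with $|\Omega^N|$ and $|(\Omega^N)^{-1}|$ at most $e^{2LT}$, such that*

$$N(Y_T^N-Y_T)=-T\,\Omega_T^N\int_0^T(\Omega_v^N)^{-1}\rho_v^N\,d\big(a(Y_v)\big). \tag{7}$$

*Almost surely, $\max_n|Y^N_{nh}-Y_{nh}|\to0$ and $\Omega^N\to\Omega$ uniformly on $[0,T]$.*

**Proof of Lemma 1:** Put $e_n=Y_{nh}^N-Y_{nh}$ and $J_n=\int_0^1\partial a(Y_{nh}+\lambda e_n)d\lambda$, so that $a(Y^N_{nh})-a(Y_{nh})=J_ne_n$. The noise cancels from the error, and

$$e_{n+1}-(I+hJ_n)e_n=-\int_{nh}^{(n+1)h}\big(a(Y_v)-a(Y_{nh})\big)dv=-h\int_{nh}^{(n+1)h}\rho^N_v\,d\big(a(Y_v)\big). \tag{8}$$

The last step is an integration by parts. Set $\Omega_0^N=I$ and

$$\Omega_v^N=(I+hJ_n)\cdots(I+hJ_0)\quad\text{for }v\in(nh,(n+1)h].$$

This product is $\mathcal F_{nh}$-measurable, so $\Omega^N$ is predictable. As $hL\le1/2$, each factor and its inverse have norm at most $e^{2hL}$. Multiply (8) by $(\Omega^N_{(n+1)h})^{-1}$ and sum over $n$. The left side telescopes to $(\Omega_T^N)^{-1}e_N$, which gives (7).

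For the convergence, fix a path. We use twice the discrete Gronwall inequality: if $x_0=0$ and $|x_{n+1}-(I+hJ_n)x_n|\le h\varepsilon$ for all $n<N$, then $\max_n|x_n|\le Te^{LT}\varepsilon$.

By the first equality in (8) and the uniform continuity of $v\mapsto a(Y_v)$, it gives $\max_n|e_n|\to0$. Consequently $J_n-\partial a(Y_v)\to0$, uniformly in $n$ and $v\in[nh,(n+1)h]$. The differences $\delta_n=\Omega^N_{nh}-\Omega_{nh}$ therefore satisfy

$$\delta_{n+1}-(I+hJ_n)\delta_n=\int_{nh}^{(n+1)h}\big(J_n\Omega_{nh}-\partial a(Y_v)\Omega_v\big)dv=o(h)$$

uniformly in $n$. Thus $\max_n|\delta_n|\to0$, and $\Omega^N\to\Omega$ uniformly because $\Omega$ is continuous. ■

**Lemma 2:** *For a bounded predictable $d\times m$ process $H$ and an $\mathcal F_T$-measurable random vector $\xi$,*

$$\Big(\xi,\int_0^T\psi_v^NH_v\,dW_v\Big)\Rightarrow\Big(\xi,\frac1{\sqrt{12}}\int_0^TH_v\,dZ_v\Big).$$

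**Proof of Lemma 2:** Fix $\lambda\in\mathbb R^d$ and put

$$\theta=H'\lambda,\qquad S^N=\int_0^T\psi^N_v\theta_v'\,dW_v,\qquad Q=\frac1{12}\int_0^T|\theta_v|^2dv.$$

Let $u$ be a deterministic $\mathbb R^m$-valued step function, and let $\zeta_u=\exp\big(i\int_0^Tu_v'dW_v\big)$. The stochastic exponential of $i\int(u+\psi^N\theta)'dW$ is a bounded martingale, so

$$\mathbf E\Big[\zeta_u\exp\Big(iS^N+\frac12\int_0^T|u_v+\psi_v^N\theta_v|^2dv\Big)\Big]=1.$$

By (6), the last integral converges pathwise and boundedly to $\int_0^T|u_v|^2dv+Q$. Since $\mathbf E[\zeta_u]=\exp\big(-\frac12\int_0^T|u_v|^2dv\big)$, it follows that

$$\mathbf E\big[\zeta\,e^{iS^N+Q/2}\big]\to\mathbf E[\zeta] \tag{9}$$

for $\zeta=\zeta_u$.

The $\zeta_u$ span a dense subspace of $L^2(\mathcal F_T)$. (By Fourier uniqueness, a variable orthogonal to all of them has zero conditional mean given any finitely many values of $W$, and so vanishes.) As $e^{iS^N+Q/2}$ is bounded uniformly in $N$, (9) holds for every $\zeta\in L^2(\mathcal F_T)$. Taking $\zeta=e^{i\mu'\xi-Q/2}$, for an arbitrary vector $\mu$, gives

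$$\mathbf E\big[e^{i\mu'\xi+iS^N}\big]\to\mathbf E\big[e^{i\mu'\xi-Q/2}\big].$$

The right side is the characteristic function of the claimed limit at $(\mu,\lambda)$, because given $W$ the variable $\lambda'\int_0^TH_vdZ_v/\sqrt{12}$ is $\mathcal N(0,Q)$. Lévy's continuity theorem completes the proof. ■

**Proof of Theorem 1:** Suppose first that $a\in\mathcal C^2(\mathbb R^d)$ has compact support. By Itô's formula,

$$d\big(a(Y_v)\big)=b(Y_v)dv+\partial a(Y_v)\sigma\,dW_v,\qquad b=(\partial a)a+\frac12\sum_{k,l}\partial_{k,l}a\,(\sigma\sigma')_{k,l}, \tag{10}$$

and both coefficients are bounded. By Lemma 1, $\Omega^N$ and its inverse converge boundedly to $\Omega$ and its inverse. The Itô isometry and dominated convergence then show that replacing $\Omega^N$ by $\Omega$ in (7) changes the right side by $o_{\mathbf P}(1)$.

Write $\rho^N=\frac12+\psi^N$. By (6), $\int_0^T\psi_v^N\Omega_v^{-1}b(Y_v)dv\to0$ pathwise. Hence

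$$N(Y_T^N-Y_T)=\frac12V_T-T\,\Omega_T\int_0^T\psi_v^N\,\Omega_v^{-1}\partial a(Y_v)\sigma\,dW_v+o_{\mathbf P}(1).$$

Apply Lemma 2 with $H=\Omega^{-1}\partial a(Y)\sigma$ and with $(\xi,V_T,\Omega_T)$ in place of $\xi$. The continuous mapping theorem and Slutsky's lemma give the result.

In general, choose open sets $D_k\uparrow D$ with compact closure in $D$, and compactly supported $a_k\in\mathcal C^2(\mathbb R^d)$ equal to $a$ on $D_k$. Let $E_k$ be the event that $Y$ stays in $D_k$ on $[0,T]$, so that $\mathbf P(E_k)\to1$.

On $E_k$, replacing $a$ by $a_k$ changes neither $Y$ nor $U_T$, by pathwise uniqueness and the locality of stochastic integrals. Also on $E_k$, Lemma 1 shows that the scheme for $a_k$ stays in $D_k$ for all large $N$, and it then equals $Y^N$. So the first case gives, for continuous $\Phi$ with $|\Phi|\le1$,

$$\limsup_N\big|\mathbf E[\Phi(\xi,N(Y_T^N-Y_T))]-\mathbf E[\Phi(\xi,U_T)]\big|\le4\,\mathbf P(E_k^c).$$

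Let $k\to\infty$. ■

**Proof of Corollary 1:** The sequence $N(Y_T^N-Y_T)$ is tight, and $G$ is differentiable at $Y_T\in D$. Therefore

$$N\big(G(Y_T^N)-G(Y_T)\big)=\partial G(Y_T)\,N(Y_T^N-Y_T)+o_{\mathbf P}(1).$$

Apply Theorem 1 with $\xi=\partial G(Y_T)$. ■

**Proof of Theorem 2:** (i) Corollary 1 gives $\Delta^N\Rightarrow\partial\hat g(Y_T)U_T$. By (5), this limit is integrable and the means converge. Conditioning on $W$ shows that its mean is $\frac12K_T$.

(ii) Write $N=N_M$, and couple each replication with the exact solution $Y^i$ driven by the same Brownian motion. The normalized error of the estimator is

$$\frac{\sqrt M}{N}\cdot\frac1M\sum_{i=1}^M\Delta^{i,N}+\frac1{\sqrt M}\sum_{i=1}^M\big(\hat g(Y_T^i)-\mathbf E[\hat g(Y_T)]\big).$$

Truncating at level $r$ gives

$$\mathbf E\Big|\frac1M\sum_{i=1}^M\Delta^{i,N}-\mathbf E[\Delta^N]\Big|\le\frac r{\sqrt M}+2\,\mathbf E\big[|\Delta^N|\mathbf 1_{\{|\Delta^N|>r\}}\big].$$

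By (5) and (i), the first term of the error thus tends to $\frac\epsilon2K_T$ in probability. The classical central limit theorem applies to the second term.

(iii) In (10), $\partial a$ is bounded and $b$ grows at most linearly, while $\sup_{v\le T}\mathbf E|Y_v|^2<\infty$. Formula (7), the bounds on $\Omega^N$ and its inverse, and the Itô isometry give the $L^2$ bound. If $\partial\hat g$ is bounded, then $\Delta^N$ is also bounded in $L^2$, which implies (5). ■
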